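# The Influence of a Pixel in Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Louchet and Moisan measure the locality of Rudin–Osher–Fatemi denoising by the influence map $C_x(y)$, the largest relative change at a pixel $y$ that a distortion of the pixel $x$ can cause. For the anisotropic scheme they prove that $C_x(y)<1$ when $y\ne x$, but they obtain no estimate of the total influence. We determine the worst-case behavior of this map on finite planar domains, for both the anisotropic and the isotropic forward-difference schemes with parameter $\lambda$. For distortions of size at least $\eta$, the sum of the influences (of their squares, in the isotropic case) is at most of order $1+\log^+(\lambda/\eta)$, and this order is attained as $\eta\to0$. When all distortions are allowed, there are images in which a fixed proportion of all pairs of pixels have an isotropic influence arbitrarily close to the maximal value $1/2$. Finally, the largest change that a distortion $\delta$ of one pixel can produce at distance $d\ge2$ is of exact order $\min(|\delta|,\lambda)/d$ in the anisotropic case and $\min(|\delta|,\lambda(\log d)^{-3/2})$ in the isotropic case.

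**Key words.** total variation, image denoising, influence map, local filter, planar flows

**AMS subject classifications.** 68U10, 65K10, 90C31

## 1. Introduction.

A linear denoising filter is described by its impulse response, which says how far and how strongly each pixel acts on the others. Variational methods come with no such description. In the Rudin–Osher–Fatemi (ROF) model [10], the denoised version $T(v)$ of an image $v$ is the minimizer of

$$\|u-v\|^2+\lambda\,TV(u),\tag{1}$$

and each of its gray levels may depend on the whole of $v$.

Louchet and Moisan [9] argue that $T$ nevertheless behaves much like a local filter. They consider the response to a distortion of one pixel $x$, and the associated influence map,

$$w_\delta=T(v+\delta\mathbb 1_x)-T(v),\qquad C_x(y)=\sup_{\delta\ne0}\frac{|w_\delta(y)|}{|\delta|}.\tag{2}$$

Their locality theorem [9, Theorem 1] concerns the anisotropic scheme. It states that $C_x(x)=1$, that $C_x(y)<1$ for $y\neq x$, and that $\|w_\delta\|\le|\delta|$ for each $\delta$. It gives no decay with the distance. As the authors point out, it does not estimate the total influence of $x$ either, since the best $\delta$ in (2) depends on $y$. In this paper we supply both estimates, with optimal orders, and we also treat the isotropic scheme.

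The closest earlier results rely on the monotonicity of the anisotropic scheme. Hajek [8] proved uniqueness of balanced loads on infinite lattices, a qualitative locality property for a closely related flow problem. Chatterjee and Ghoshal [3] give pointwise minmax formulas on graphs. Zhang [12] bounds pixelwise errors for noisy piecewise constant images, uniformly over the values outside a square. Tibshirani and Taylor [11] showed that the derivative of $T$ averages over flat zones. The bound $C_x(y)\le1/(1+d)$ below follows quickly from this, and the bound $C_x(y)\le 1/2$ follows from the firm nonexpansiveness of proximity operators [4]. We do not claim these two inequalities as new. Our examples use the classical analogy between convex programs and circuits with diodes and ideal transformers [5].

We state the results in section 2. Section 3 deals with the range of the anisotropic scheme, and section 4 with the total influence. In section 5 we build an image in which many pixels strongly influence many others. Section 6 determines the range of the isotropic scheme, with the help of a lemma on planar flows that is proved in Appendix A.

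## 2. How much can one pixel change?

### 2.1. Notation.

Let $\Omega\subset\mathbb Z^2$ be finite. An *edge* is a pair $z,z+e_k$ of pixels of $\Omega$, where $k\in\{1,2\}$. As in [9], $(\nabla u)^k_z=u(z+e_k)-u(z)$ on edges, and $(\nabla u)^k_z=0$ otherwise. We set $TV(u)=\sum_z|\nabla u_z|$. The norm is the $\ell^1$-norm for the *$\ell^1$-scheme* (anisotropic) and the Euclidean norm for the *$\ell^2$-scheme* (isotropic).

A *field* is a family of vectors $p_z\in\mathbb R^2$ whose components vanish off the edges. Images and fields are extended by zero to $\mathbb Z^2$, and
$$\operatorname{div}p(z)=\sum_k\big(p^k_z-p^k_{z-e_k}\big).$$
A field is *feasible* if $|p^k_z|\le1$ everywhere ($\ell^1$-scheme), or $|p_z|\le1$ everywhere ($\ell^2$-scheme).

The norm $\|\cdot\|$ on images is Euclidean. We write $|z|_\infty$ for the maximum norm of a pixel, and $Q_r=\{z\in\mathbb Z^2:|z|_\infty\le r\}$. The letters $c$ and $M$ denote positive absolute constants, which may change from line to line.

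For $\eta>0$ we define
$$C^\eta_x(y)=\sup_{|\delta|\ge\eta}\frac{|w_\delta(y)|}{|\delta|}.$$
This increases to $C_x(y)$ as $\eta\downarrow0$. The experiments of [9, section 2.4] use distortions of at least one gray level, so the maps computed there are bounded by $C^1_x$.

### 2.2. Main results.

**Theorem 1 (total influence).** *Let $\eta>0$ and $L=\log^+(4\lambda/\eta)$. For every finite $\Omega$, every image $v$ and every $x\in\Omega$,*
$$\sum_{y\ne x}C_x^\eta(y)\le3+2L\quad(\ell^1\text{-scheme}),\qquad \sum_{y\ne x}C_x^\eta(y)^2\le\frac{3+L}2\quad(\ell^2\text{-scheme}).$$
*For each scheme and each $\eta\le c\lambda$, there are $\Omega$, $v$ and $x$ for which the corresponding sum is at least $c\log(\lambda/\eta)$.*

The set $\{y\neq x:C^\eta_x(y)>\varepsilon\}$ corresponds to the significant support of [9]. By Theorem 1 it has at most $(3+2L)/\varepsilon$ pixels for the first scheme and $(3+L)/(2\varepsilon^2)$ for the second, whatever the image. The restriction on $\delta$ cannot be dropped, as the next result shows.

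**Theorem 2 (many influential pairs).** *Consider the $\ell^2$-scheme. Let $m\ge1$ and $1\le J\le m^2$ be integers, let $\rho\ge4$, and set $\eta=c\lambda m^{-4}\rho^{-5J}$. There are a rectangle with at most $50m^2$ pixels, an image on it, and disjoint sets $X,Y$ of $m^2$ and $J$ pixels such that*
$$\forall x\in X,\ \forall y\in Y,\qquad C_x^\eta(y)\ge\frac12-\frac1\rho .$$

With $J=m^2$, the universal bound $1/2$ is almost reached by a fixed proportion of all pairs of pixels of one image. With $J=1$ and $\rho=4$, we get $\sum_xC^\eta_x(y)^2\ge c(\lambda/\eta)^{1/2}$. Thus, for the $\ell^2$-scheme, the reciprocal map $x\mapsto C^\eta_x(y)$ mentioned in [9, section 2.4] satisfies no analogue of Theorem 1.

**Theorem 3 (range of a pixel).** *Let $x\ne y$ and $\delta\ne0$.*

(i) *For the $\ell^1$-scheme, let $d$ be the length of a shortest path from $x$ to $y$ in $\Omega$. Every image satisfies*
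$$|w_\delta(y)|\le\min\Big(\frac{|\delta|}{1+d},\frac{4\lambda}d\Big),$$
*and some image on $\Omega$ satisfies $|w_\delta(y)|=\min(|\delta|/(1+d),\lambda/d)$. In particular, $\max_vC_x(y)=1/(1+d)$.*

(ii) *For the $\ell^2$-scheme, every image satisfies $|w_\delta(y)|\le|\delta|/2$. If $|x-y|_\infty\ge d\ge2$, it also satisfies*
$$|w_\delta(y)|\le M\lambda(\log d)^{-3/2}.$$
*Conversely, for all $\delta\neq0$ and $d\ge2$ there are a rectangle, pixels $x,y$ with $|x-y|_\infty\ge d$, and an image such that*
$$|w_\delta(y)|\ge c\min\big(|\delta|,\lambda(\log d)^{-3/2}\big).$$

None of these lower bounds needs a large contrast. All the images we construct satisfy $|v|\le3\lambda$.

### 2.3. Two tools.

Multiplying gray levels by $2/\lambda$, we assume in all proofs that $\lambda=2$. Since $T$ is odd, it is enough to prove Theorem 3 for $\delta>0$. The first lemma gathers the dual description of $T$ [1] and the usual duality gap estimate (compare [2]).

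**Lemma 1.** *For all images $u,v$ and every feasible field $p$,*
$$\|T(v)-u\|^2\le\|u-v-\operatorname{div}p\|^2+2\sum_z\big(|\nabla u_z|-p_z\cdot\nabla u_z\big).\tag{3}$$
*If $u=T(v)$, the right-hand side vanishes for some feasible $p$, called a dual field of $v$.*

*Proof.* Let $P(u)=\frac12\|u-v\|^2+TV(u)$ and $D=\frac12\|v\|^2-\frac12\|v+\operatorname{div}p\|^2$. The right-hand side of (3) equals $2(P(u)-D)$ and is nonnegative for every $u$. Hence $D\le P(T(v))$. Strong convexity gives $P(u)-P(T(v))\ge\frac12\|u-T(v)\|^2$, which proves (3). The last assertion is the Euler equation of $P$. ∎

**Lemma 2.** *Let $p,p'$ be dual fields of $v,v'$, and set $w=T(v')-T(v)$ and $q=p'-p$. Then $w=v'-v+\operatorname{div}q$. For the $\ell^1$-scheme, $q^k_z(\nabla w)^k_z\ge0$ on each edge. For the $\ell^2$-scheme,*
$$|q_z|\le2,\qquad q_z\cdot\nabla w_z\ge\tfrac12|q_z|^2|\nabla w_z|.\tag{4}$$
*In both cases $\|w\|^2\le\langle w,v'-v\rangle$.*

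*Proof.* Fix a pixel, and let $g,g'$ be the gradients of $T(v),T(v')$ there. For the $\ell^2$-scheme we have $g'=|g'|p'$ and $p'\cdot g'=|g'|$. Therefore
$$q\cdot g'=|g'|(1-p\cdot p')\ge\tfrac12|g'||q|^2.$$
Likewise $-q\cdot g\ge\frac12|g||q|^2$. Adding these and using the triangle inequality gives (4). For the $\ell^1$-scheme, argue on each component. Finally, $\langle w,\operatorname{div}q\rangle=-\sum_z q_z\cdot\nabla w_z\le0$. ∎

In particular, for $y\ne x$,
$$w_\delta(y)^2\le\delta w_\delta(x)-w_\delta(x)^2\le\delta^2/4.$$
This is the first bound of Theorem 3(ii).

## 3. Range of the $\ell^1$-scheme.

*Proof of Theorem 3(i).* Write $w=w_\delta=\delta\mathbb 1_x+\operatorname{div}q$.

On each edge leaving the set $A=\{w<0\}$, the outward component of $q$ is nonnegative by Lemma 2. Hence $\sum_Aw\ge0$, so $A$ is empty and $w\ge0$.

Suppose that $w(y)>0$, and now let $A$ be the connected component of $\{w\ge w(y)\}$ containing $y$. The outward components of $q$ are nonpositive, so $\sum_Aw\le\delta\mathbb 1_A(x)$. Thus $A$ contains $x$ and has at least $d+1$ pixels. This gives $(d+1)w(y)\le\delta$. Since $\sum_\Omega w=\delta$, we also have
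$$d\,w(y)\le\sum_{z\ne x}w(z)=-\operatorname{div}q(x)\le8=4\lambda.$$

For the lower bound we may assume that $d$ is finite. Take a shortest path $x=z_0,\dots,z_d=y$, and set $t=\min(\delta/(1+d),2/d)$. Let $w=t$ on $z_1,\dots,z_d$, let $w(x)=\delta-dt$, and let $w=0$ elsewhere. On the edge from $z_{i-1}$ to $z_i$, oriented in this direction, set $p=1$ and $p'=1-(d-i+1)t$. On all other edges set $p=p'=\operatorname{sign}\nabla w$.

Both fields are feasible. On the path, $w$ can vary only across the first edge. If it does, it decreases there, and $dt=2$, so that $p'=-1$. With $v=-\operatorname{div}p$, Lemma 1 therefore gives $T(v)=0$ and $T(v+\delta\mathbb 1_x)=w$. ∎

## 4. Total influence.

### 4.1. The upper bounds of Theorem 1.

By Lemma 2, the map $s\mapsto w_s$ is Lipschitz, and its derivative $g_s$ satisfies $\|g_s\|^2\le g_s(x)$ for almost every $s$. In particular $0\le g_s(x)\le1$.

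For the $\ell^2$-scheme we deduce that $\sum_{y\ne x}g_s(y)^2\le g_s(x)(1-g_s(x))$. For the $\ell^1$-scheme, section 3 gives $g_s\ge0$ and $\sum_yg_s(y)=1$. Set $(k,b)=(1,1)$ for the $\ell^1$-scheme and $(k,b)=(2,\frac14)$ for the $\ell^2$-scheme. In both cases,
$$G(s):=\sum_{y\ne x}|g_s(y)|^k\le\min\big(b,\,1-g_s(x)\big).$$

If $p_s$ is a dual field of $v+s\mathbb 1_x$, then $s-w_s(x)=\operatorname{div}p_0(x)-\operatorname{div}p_s(x)$. This stays in an interval of length $8$, and its derivative is $1-g_s(x)$. Hence $\int_{\mathbb R}G\le8$.

For $|\delta|\ge\eta$, Jensen's inequality gives
$$\Big|\frac{w_\delta(y)}\delta\Big|^k\le\frac1\delta\int_0^\delta|g_s(y)|^k\,ds\le\int_{\mathbb R}\frac{|g_s(y)|^k}{\max(\eta,|s|)}\,ds.$$
The last term does not depend on $\delta$. We take the supremum over $\delta$, sum over $y$, and split the integral at $|s|=\max(\eta,8)$. This yields
$$\sum_{y\ne x}C_x^\eta(y)^k\le\int_{\mathbb R}\frac{G(s)\,ds}{\max(\eta,|s|)}\le2b(1+L)+1,$$
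which is the claimed bound for each scheme. ∎

### 4.2. Optimality for the $\ell^1$-scheme.

We use a comb whose teeth follow $x$ one at a time. Let $m\ge1$, $\eta=16^{-m}$ and $s_j=2^j\eta$. The trunk consists of the pixels $(i,0)$ with $0\le i\le2m$, and $x=(0,0)$. For $1\le j\le m$, tooth $j$ consists of $(2j,1),\dots,(2j,j)$. Let $\Omega$ be any finite domain containing this tree.

For $0\le\beta\le s_{m+1}$, let $u^\beta$ be the image equal to

- $\beta$ at $x$,
- $\max(\beta,s_j)$ at $(2j-1,0)$ and $(2j,0)$,
- $\max(s_j,\min(\beta,s_{j+1}))$ on tooth $j$,
- $1$ outside the comb.

The quantity $\delta(\beta)=\sum_\Omega(u^\beta-u^0)$ is nondecreasing, and
$$s_{j+1}\le\delta(s_{j+1})\le(3j+1)s_{j+1}\le1.\tag{5}$$

Let $p^0$ equal $1$ on the trunk edges and $-1+js_j$ on the edge joining tooth $j$ to the trunk. On all other edges let $p^0=\operatorname{sign}\nabla u^0$, with $\operatorname{sign}0=0$. To obtain $p^\beta$, subtract from each edge of the tree the sum of $u^\beta-u^0$ over the pixels that this edge separates from $x$.

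By (5), $p^\beta$ is feasible. A trunk edge with nonzero gradient has a positive gradient and no modified pixel beyond it, so $p^\beta=1$ there. The edge leading to tooth $j$ has nonzero gradient only if $\beta>s_{j+1}$, and then the gradient is negative and $p^\beta=-1$. On all other edges the sign of the gradient is independent of $\beta$.

With $v=u^0-\operatorname{div}p^0$, Lemma 1 now gives $T(v+\delta(\beta)\mathbb 1_x)=u^\beta$. Taking $\beta=s_{j+1}$ and using (5), we find
$$C_x^\eta(y)\ge\frac{s_j}{(3j+1)s_{j+1}}\ge\frac1{8j}$$
on the $j$ pixels of tooth $j$. The sum is at least $m/8$. Since $C^\eta_x$ is monotone in $\eta$, this proves the lower bound of Theorem 1 for the $\ell^1$-scheme.

For the $\ell^2$-scheme, the lower bound follows in the same way from Theorem 2 with $J=m^2$ and $\rho=4$. Indeed, the sum is then at least $m^2/16$, while $\log(\lambda/\eta)\le Mm^2$.

## 5. An image with many influential pairs.

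In the $\ell^2$-scheme, fixing the direction of a gradient imposes a linear relation between three gray levels. We use this to convert a change at one pixel into a much smaller change on a large set, and then to convert it back.

*Proof of Theorem 2.* (i) *The domain.* Tile a rectangle with $m\times m$ copies of the following cell, where $e_1$ points right and $e_2$ points up:
$$\begin{matrix}
B&B&B&B&B&B&B&B\\
B&B&B&E&E&E&E&B\\
A&A&B&E&D&D&E&B\\
G&x&G&G&G&y&G&G\\
G&G&G&G&G&G&G&G
\end{matrix}$$
Add a column of $G$ on the left of the rectangle and a column of $B$ on its right. The domain has $N\le50m^2$ pixels. Select $J$ cells and number them $1,\dots,J$. In the other cells, replace $y$ by $G$, and $D,E$ by $B$. Let $X$ and $Y=\{y_1,\dots,y_J\}$ be the sets of pixels labeled $x$ and $y$.

The *plates* are the set of all $G$ pixels, the set of all $B$ pixels and, in each cell, the set of pixels carrying any one of the other letters. Every plate is connected.

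Fix $a\in(0,1)$. We call an image *layered* if it equals $0$ on $G$ and $a\beta$ on $B$, and if in each cell it equals
$$\alpha\text{ on }x,\quad a\alpha\text{ on }A,\quad\zeta\text{ on }y,\quad a\zeta\text{ on }D,\quad a\chi\text{ on }E.$$
Here $\alpha,\zeta,\chi$ may depend on the cell, and we require
$$0\le\alpha\le\beta,\qquad0\le\chi\le\min(\beta,\zeta).\tag{6}$$
Let $U$ be the layered image with $\alpha=\chi=1$ and $\beta=\zeta=2$. Set $n_z=\nabla U_z/|\nabla U_z|$, with $n_z=0$ where $\nabla U_z=0$.

Inspection of the cell shows that the triples $\{z,z+e_1,z+e_2\}$ are of two kinds. Either the triple meets at most two plates, whose order is fixed by (6) and is strict for $U$. Or its letters are $\{G,x,A\}$ or $\{G,y,D\}$, and on it every layered image is a nonnegative multiple of $U$. Therefore
$$\nabla u_z=|\nabla u_z|\,n_z\quad\text{for every layered image }u.\tag{7}$$

(ii) *Elementary fields.* Fix $x\in X$, and let $z_A$ be the left pixel of $A$ in its cell. In cell $j$, let $z^j_D$ be the left pixel of $D$ and $z^j_E$ the top left pixel of $E$. At $z_A,z_D^j,z_E^j$, the vector $n$ equals $e_2,-e_2,e_2$, respectively.

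Consider the field that is zero except for the values
$$\tfrac1a(a-1,1)\text{ at }y_j,\qquad-\tfrac1a(a-1,1)\text{ at }x,\qquad\tfrac1ae_2\text{ at }z_D^j\text{ and }z_E^j,\qquad-\tfrac1ae_2\text{ at }z_A .$$
Its divergence is $1$ at $y_j$ and $-1$ at $x$. In every other plate the divergence either vanishes or consists of two opposite values of modulus at most $1/a$. We cancel these values by adding flows along simple paths inside the plates. We obtain a field $q^j$ with
$$\operatorname{div}q^j=\mathbb 1_{y_j}-\mathbb 1_x,\qquad|q^j_z|\le M_0/a,$$
where $M_0\geq1$ is an absolute constant.

A flow on edges inside a plate is pointwise orthogonal to $n$. At $x$ and $y_j$, the vector $n$ is parallel to $(-1,a-1)$, which is orthogonal to $(a-1,1)$. Thus $q^j_z\cdot n_z$ equals $-1/a$ at $z_A$ and $z_D^j$, equals $1/a$ at $z_E^j$, and vanishes elsewhere.

(iii) *Approximate solutions.* Let $S>0$ satisfy $M_0S/a\le1/2$. Set $\gamma=(M_0S/a)^2$, and $s_j=S\rho^{j-J-1}$ for $1\le j\le J+1$.

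For $0\le\beta\le S$, let $u^\beta$ be the layered image with $\alpha=\beta$ in the cell of $x$, $\alpha=0$ in the other cells, and
$$\chi_j=\min(\beta,s_{j+1}),\qquad\zeta_j=\max(s_j,\chi_j).$$
Put $F_j=\zeta_j-s_j\in[0,s_{j+1}-s_j]$ and $F=\sum_jF_j\le S$. Define
$$p^\beta=(1-\gamma)n-\sum_j\frac{s_{j+1}-s_j}a\,e_2\mathbb 1_{z_E^j}+\sum_jF_jq^j.$$

We can write $p_z^\beta=(1-\gamma-\nu_z)n_z+\tau_z$, with $\tau_z\perp n_z$ and $|\tau_z|^2\le\gamma$. The numbers $\nu_z$ lie in $[0,S/a]$, and they vanish except for
$$\nu_{z_A}=\frac Fa,\qquad\nu_{z^j_D}=\frac{F_j}a,\qquad\nu_{z^j_E}=\frac{s_{j+1}-s_j-F_j}a.$$
Hence $|p_z^\beta|^2\le(1-\gamma)^2+\gamma\le1$.

Moreover, $\nabla u^\beta_z=0$ wherever $\nu_z>0$. Indeed, $\alpha=\beta$ in the cell of $x$. If $F_j>0$, then $\zeta_j=\chi_j$. If $F_j<s_{j+1}-s_j$, then $\chi_j=\beta$. By (7),
$$\sum_z\big(|\nabla u^\beta_z|-p^\beta_z\cdot\nabla u^\beta_z\big)=\gamma\,TV(u^\beta)\le MNS^3/a^2.$$

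The image $v=u^0-\operatorname{div}p^0$ does not depend on $x$. With $\delta=\beta+F$, the residual $u^\beta-v-\delta\mathbb 1_x-\operatorname{div}p^\beta$ vanishes on $X\cup Y$ and is at most $aS$ in modulus elsewhere. Lemma 1 gives
$$\|T(v+\delta\mathbb 1_x)-u^\beta\|^2\le MN\big(a^2S^2+S^3/a^2\big).\tag{8}$$

(iv) *Choice of the parameters.* Take $a=S^{1/4}$ and $S=cN^{-2}\rho^{-4J}$. For small enough $c$ we have $M_0S/a\le1/2$, and the right-hand side of (8) is at most $s_1^2/4$.

Apply (8) with $\beta=0$, for which $\delta=0$, and with $\beta=s_{j+1}$, for which $\delta\in[s_1,2s_{j+1}]$. We obtain
$$C_x^{s_1}(y_j)\ge\frac{s_{j+1}-s_j-s_1}{2s_{j+1}}\ge\frac12-\frac1\rho .$$
Since $s_1=cN^{-2}\rho^{-5J}$ and $N\le 50m^2$, the theorem follows. ∎

## 6. Range of the $\ell^2$-scheme.

### 6.1. Carrying a distortion far away.

The previous construction needs very small distortions. To carry a larger one, we divide it among many thin wires and recombine it near the target. The following lemma turns such a network into an image.

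**Lemma 3.** *Let $w$ be an image and $q$ a field with $|q_z|\le1$. There is an image $v$ with $|v|\le4$ and $T(v)=0$ such that, for every image $f$,*
$$\|T(v+f)-w\|^2\le\|w-f-\operatorname{div}q\|^2+2\sum_z\big(|q_z|^2|\nabla w_z|-q_z\cdot\nabla w_z\big)_+.\tag{9}$$

*Proof.* At a pixel where $\nabla w=0$, set $p'=0$. At any other pixel, set
$$n=\nabla w/|\nabla w|,\qquad\nu=(|q|^2-q\cdot n)_+\in[0,2],\qquad p'=(1-\nu)n.$$
Then $p'$ is feasible. So is $p=p'-q$. This is clear where $\nabla w=0$. Elsewhere, if $\nu=0$, then $|p|^2=1-2q\cdot n+|q|^2\le1$. If $\nu>0$, then $p\cdot n=1-|q|^2$, so $|p|^2\le(1-|q|^2)^2+|q|^2\le1$.

Take $v=-\operatorname{div}p$. Lemma 1 applied to $(0,v,p)$ gives $T(v)=0$. Applied to $(w,v+f,p')$, it gives (9). ∎

*Proof of the lower bound in Theorem 3(ii).* Let $0<\varepsilon\le\min(\delta/2,6^{-3})$ and $V_k=3^{-k}\varepsilon^{4/3}$. Let $K$ be the smallest odd positive integer with $6\cdot3^K\ge d$. All values of $w$ and $q$ that are not specified below are zero.

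(i) *Wires and junctions.* A *horizontal wire* of type $(V,I)$ consists of a horizontal run of pixels, its core, and of the run just above it. We set $w=V$ on both runs and $q=Ie_1$ on the core. The pixel following the core will also have level $V$, so $\nabla w=0$ on the core. Vertical wires are defined by exchanging the coordinates.

A *junction* ending a horizontal wire of type $(V,I)$ consists of the next five pixels $z_0,\dots,z_4$ of the core row, with the following values.

| | $z_0$ | $z_1$ | $z_2$ | $z_3$ | $z_4$ |
|---|---|---|---|---|---|
| $w$ | $V$ | $V/3$ | $V/3$ | $V/3$ | $V/3$ |
| $q$ | $(2I,-I)$ | $(2I,0)$ | $(I,I)$ | $(I,0)$ | $(0,I)$ |

The cores of three vertical wires start at $z_0+e_2$, $z_2+e_2$ and $z_4+e_2$. Their types are $(-V/3,-I)$, $(V/3,I)$ and $(V/3,I)$. On the junction, $\operatorname{div}q=0$ and $q\cdot\nabla w=0$. The only nontrivial case is $z_0$, where $\nabla w=(-2V/3,-4V/3)$. Junctions ending vertical wires are defined symmetrically.

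(ii) *The root.* Let $y=(0,0)$ and
$$I_\pm=\frac{\varepsilon(\varepsilon\pm V_0)}{2V_0}\le\varepsilon^{2/3}.$$
At $y,(1,0),(2,0)$, give $w$ the values $\varepsilon,V_0,V_0$ and $q$ the values $(I_+,-I_-),(I_+,0),(0,I_+)$. Generation $0$ consists of two vertical wires. They start at $(0,1)$ and $(2,1)$, with types $(-V_0,-I_-)$ and $(V_0,I_+)$. On the three root pixels, $q\cdot\nabla w=0$ and $\operatorname{div}q=\varepsilon\mathbb 1_y$.

(iii) *The layout.* Generation $k$ consists of $2\cdot3^k$ parallel wires of level $\pm V_k$, whose cores are two pixels apart. They are vertical for even $k$ and horizontal for odd $k$. Let $A_k=6\cdot3^k$. We maintain the property that $[0,A_k)^2$ contains the root, the earlier generations with their junctions, and the initial pixels of both runs of each wire of generation $k$. This holds for $k=0$.

Let $k<K$. Exchanging the coordinates if necessary, assume that the cores of generation $k$ lie in the rows $b-2l$, for $0\le l<2\cdot3^k$. Extend wire $l$ up to column $A_k+6l-1$, and end it with a junction.

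The three wires leaving this junction occupy the columns $A_k+6l,\dots,A_k+6l+5$, above the row $b-2l$. However long they are, they lie to the right of the earlier generations, of the wires of index at most $l$, and of the junctions of index less than $l$. They lie above the remaining wires and junctions of generation $k$. Thus no pixel is used twice, and the property holds for $k+1$.

(iv) *The mirror image.* Let $n=A_K$. Extend the horizontal wires of generation $K$ until the pixel following each core lies on the line $\{(i,j):i-j=n\}$. Give that pixel the level of its wire. All other pixels used so far satisfy $i-j<n$.

The reflection $\sigma(i,j)=(j+n,i-n)$ exchanges the two coordinate directions. For $z=(i,j)$ with $i-j<n$, set
$$w(\sigma z)=w(z),\qquad q_{\sigma z}=-(q^2_z,q^1_z).$$
The currents cancel on the line, so $\operatorname{div}q=\varepsilon(\mathbb 1_y-\mathbb 1_x)$, where $x=(n,-n)$. Finally, we raise $w(x)$ from $\varepsilon$ to $\delta-\varepsilon$. Let $\Omega$ be a rectangle containing the whole construction in its interior. Note that $|q|\le\sqrt5\,\varepsilon^{2/3}\le1$.

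(v) *The error.* We apply Lemma 3 with $f=\delta\mathbb 1_x$. The residual vanishes at $x$ and $y$ and equals $w$ elsewhere. Generation $k$ and its junctions cover at most $M9^k$ pixels, on which $|w|\le V_k$. The first term of (9) is therefore at most $MK\varepsilon^{8/3}$.

Only junctions and root pixels contribute to the second term. The junctions of generation $k$ have at most $M3^k$ pixels, and $|\nabla w|\le MV_k$ on them. All junctions together contribute at most $MK\varepsilon^{8/3}$. The root pixels other than $x$ contribute at most $M\varepsilon^{7/3}$. At $x$ we have
$$|q_x|^2|\nabla w_x|-q_x\cdot\nabla w_x\le6\varepsilon^{4/3}w(x)-\varepsilon\big(w(x)-\varepsilon\big)\le6\varepsilon^{7/3},$$
because $w(x)\ge\varepsilon$ and $6\varepsilon^{1/3}\le1$. Consequently,
$$w_\delta(y)\ge\varepsilon-M\varepsilon\big(K\varepsilon^{2/3}+\varepsilon^{1/3}\big)^{1/2}.$$
The choice $\varepsilon=\min(\delta/2,cK^{-3/2})$ gives $w_\delta(y)\ge\varepsilon/2$. Since $K\le M\log d$, the proof is complete. ∎

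### 6.2. The upper bound.

We now show that no image does better. For every image $w$, every field $\xi$ and every finitely supported function $h$, summation by parts gives
$$\sum_zh(z)\big(w\operatorname{div}\xi+\xi\cdot\nabla w\big)(z)=\sum_{z,k}\xi^k_z\,w(z+e_k)\big(h(z)-h(z+e_k)\big).\tag{10}$$
We shall take for $\xi$ a field that agrees with $q$ near the target and has a small flux far from it. Let $\partial_r$ be the set of edges with exactly one end in $Q_r$, and set
$$\alpha_r(z)=\big(\max(|z|_\infty,1)/r\big)^{1/4}.$$

**Lemma 4 (truncation of a planar flow).** *Let $q$ be a field with $|q_z|\le2$, let $1\le s\le r$ be integers, and let $\kappa>0$. There are a field $\xi$ and functions $\theta,\tilde\theta:Q_r\to[0,1]$, both equal to $1$ on $Q_s$, such that*

(a) *$\operatorname{div}\xi=\tilde\theta\operatorname{div}q$ on $Q_r$;*

(b) *$|\xi_z-\theta(z)q_z|\le\alpha_r(z)|q_z|^2/\kappa$ for $z\in Q_r$;*

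(c) *$\big(\sum_{e\in\partial_r}\xi_e^2\big)^{1/2}\le M\Big(\kappa\sqrt r+\sqrt s+\big(\sum_{Q_r}|\operatorname{div}q|\big)^{1/2}\Big)$.*

The proof is in Appendix A. We combine this lemma with a cutoff estimate and an iteration of the kind used in elliptic regularity [7].

*Proof of the upper bound in Theorem 3(ii).* We may assume $y=0$. Call $(w,q)$ an *$R$-pair* if it satisfies (4) on some finite domain and $w=\operatorname{div}q$ on $Q_R$. For such a pair, $|w|\le8$ on $Q_R$. Set
$$\mathcal E(z)=w(z)^2+q_z\cdot\nabla w_z\ge0,\qquad\Phi(r)=\sum_{Q_r}\mathcal E.$$
For an integer $t\ge1$, let $\Psi(t)$ be the supremum of $\Phi(s)$ over all integers $s\ge1$ and all $4^ts$-pairs. The function $\Psi$ is nonincreasing. We claim that
$$\Psi(t)\le Mt^{-3}.\tag{11}$$

(i) *$\Psi(1)$ is finite.* Let $\varphi(z)=\min\big(1,(2-|z|_\infty/s)_+\big)$. Then
$$|\varphi(z)^2-\varphi(z+e_k)^2|\le2\varphi(z+e_k)/s+1/s^2,$$
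and the left-hand side vanishes unless $z+e_k\in Q_{2s}$. Using (10) with $h=\varphi^2$ and $\xi=q$, and then the Cauchy–Schwarz inequality, we get
$$\sum\varphi^2\mathcal E\le M\Big(\sum\varphi^2w^2\Big)^{1/2}+M.$$
Hence $\Phi(s)\le M$.

(ii) *An estimate at one radius.* Consider a $4^ts$-pair and an integer $r$ with $2^ts\le r<4^ts$. Let $b_r$ be the sum of $w(z+e_k)^2$ over the edges $(z,z+e_k)\in\partial_r$, and set
$$Z_r=\sum_{Q_r}\alpha_r\mathcal E+rb_r.$$
We use (10) with $h=\mathbb 1_{Q_r}$ and the field $\xi$ of Lemma 4. By (a), (b) and (4), the left-hand side is at least $\Phi(s)-2Z_r/\kappa$. Moreover,
$$\sum_{Q_r}|\operatorname{div}q|=\sum_{Q_r}|w|\le Z_r^{1/2}\Big(\sum_{Q_r}\alpha_r^{-1}\Big)^{1/2}\le MrZ_r^{1/2}.$$
We bound the right-hand side of (10) using (c) and $b_r\le Z_r/r$. This yields
$$\Phi(s)\le2Z_r/\kappa+M\Big(\kappa Z_r^{1/2}+(sZ_r/r)^{1/2}+Z_r^{3/4}\Big).$$
Take $\kappa=Z_r^{1/4}$, or any $\kappa$ if $Z_r=0$. Then
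$$\Phi(s)\le M\big(Z_r^{3/4}+2^{-t/2}Z_r^{1/2}\big).\tag{12}$$

(iii) *Choice of the radius.* For each $z$, the sum of $\alpha_r(z)/r$ over $r\ge\max(|z|_\infty,1)$ is at most $5$. Each edge belongs to at most one set $\partial_r$. Summing over $2^ts\le r<4^ts$, we therefore find
$$\sum_rZ_r/r\le M\Phi(4^ts),\qquad\sum_r1/r\ge t\log2.$$
So $Z_r\le M\Phi(4^ts)/t$ for one of these radii. Inserting this in (12) and using Young's inequality, we obtain
$$\Phi(s)\le\tfrac1{16}\Phi(4^ts)+Mt^{-3}.$$

(iv) *Iteration.* For a $4^{2t}s$-pair we have $\Phi(4^ts)\le\Psi(t)$. Thus $\Psi(2t)\le\Psi(t)/16+Mt^{-3}$. The numbers $\psi_j=8^j\Psi(2^j)$ satisfy $\psi_{j+1}\le\psi_j/2+8M$, and so they are bounded by (i). Monotonicity of $\Psi$ gives (11).

By Lemma 2, $w_\delta$ and the difference of the dual fields form an $R$-pair with $R=|x|_\infty-1$. If $R\ge4$, then (11) with $s=1$ and $t=\lfloor\log_4R\rfloor$ gives $w_\delta(0)^2\le M(\log d)^{-3}$. Otherwise the bound $|w_\delta(0)|\le8$ suffices. ∎

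## 7. Conclusion.

We have replaced the estimates of [9, Theorem 1] by bounds of optimal order on the total influence and on the range of a pixel. For distortions of at least a given size, the significant support has a bounded area in both schemes. Its radius at threshold $\varepsilon$ is less than $1/\varepsilon$ for the anisotropic scheme. For the isotropic scheme, the influence may decay only as a power of the logarithm of the distance.

All these results describe the worst case over images, with the boundary conditions of section 2.1. The constants $c$ and $M$ have not been optimized. Our extremal images are specially constructed, and we prove nothing about the faster decay observed in [9] on natural images.

## Appendix A. Proof of Lemma 4.

We use a noncrossing version of the decomposition of a flow into paths [6].

It suffices to treat fields with components in $\varepsilon\mathbb Z$, for some $\varepsilon>0$. Indeed, a general field can be rounded toward zero. The construction below gives $|\xi_e|\le|q_e|$ on every edge, so (a)–(c) pass to the limit along a subsequence as $\varepsilon\to0$.

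(i) *Strands.* Associate with each pixel $z$ the closed unit cell centered at $z$. Let $Q_r^\square$ be the union of the cells of $Q_r$. An edge $e$ crosses one side of a cell. Mark $|q_e|/\varepsilon$ distinct points in the interior of this side, each oriented in the direction of the flow.

In each cell of $Q_r$, repeatedly join by a segment an incoming and an outgoing point that are cyclically consecutive among the points not yet joined in this cell. Points on one side have the same orientation, so each segment passes through the interior of the cell. The endpoints of different segments do not interlace, so the segments are disjoint. When the process stops, $|\operatorname{div}q(z)|/\varepsilon$ points are left in the cell $z$, all with the same orientation.

The segments and marked points form disjoint oriented simple curves, possibly reduced to a point. We call them *strands*. An end of a strand is either on the boundary of $Q^\square_r$ or is a point left over in some cell. A *chord* is a strand whose two ends are of the first kind.

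A chord $\Gamma$ cuts $Q_r^\square$ into two parts. Its *cap* $H(\Gamma)$ is the closed part that does not contain the point $(\frac12,\frac12)$. Since chords are disjoint, two caps are either nested or disjoint.

(ii) *Definition of $\xi$.* Let $d(\Gamma)$ be the least value of $|z|_\infty$ among the cells that meet $\Gamma$. For $\omega\in Q_r^\square$, set
$$P(\omega)=\sum_{\Gamma:\ d(\Gamma)>s,\ \omega\in H(\Gamma)}\varepsilon\Big(\frac{d(\Gamma)}r\Big)^{1/4},\qquad\Theta(\omega)=\big(1-P(\omega)/\kappa\big)_+ .$$
The function $\Theta$ is constant along each strand. It equals $1$ on $Q_s^\square$, because this connected set contains $(\frac12,\frac12)$ and meets no chord with $d(\Gamma)>s$.

On an edge $e$ with an end in $Q_r$, let $\xi_e$ be $\varepsilon\operatorname{sign}(q_e)$ times the sum of $\Theta$ over the points marked for $e$. On other edges let $\xi_e=0$.

In $\operatorname{div}\xi(z)$, the contributions of joined points cancel. This proves (a), with $\tilde\theta(z)$ the mean of $\Theta$ over the points left in the cell, or $1$ if there are none.

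Let $\theta(z)$ be the value of $\Theta$ at the upper right corner of the cell $z$. This corner lies on the sides crossed by both edges $(z,z+e_k)$. The $k$th of these sides meets at most $|q^k_z|/\varepsilon$ chords, and they all have $d(\Gamma)\le|z|_\infty$. So $|\Theta-\theta(z)|\le\alpha_r(z)|q^k_z|/\kappa$ on that side. It follows that
$$|\xi_z^k-\theta(z)q_z^k|\le\alpha_r(z)|q^k_z|^2/\kappa,$$
which proves (b).

(iii) *The flux on the boundary.* Give each strand, and each end of a strand, the mass $\varepsilon$. For $e\in\partial_r$, $|\xi_e|$ is at most the mass of the ends with $\Theta>0$ on the corresponding side.

We divide the strands into families. Suppose a family has total mass at most $A$, and its ends have mass at most $B$ on each boundary side. Then it contributes at most $\sqrt{2AB}$ to the norm in (c).

The strands that reach the boundary and are not chords have an end left over in a cell. For them we can take $A=\sum_{Q_r}|\operatorname{div}q|$ and $B=2$. The chords with $d(\Gamma)\le s$ have a marked point on the boundary of $Q_s^\square$. For them we can take $A=8(2s+1)$ and $B=2$. These two families give the last two terms of (c).

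For $t=r2^{-j}\ge1$, where $j\geq0$, let $\mathcal F_t$ be the family of chords with $\Theta>0$, $d(\Gamma)>s$ and $t/2<d(\Gamma)\le t$. We claim that the chords of $\mathcal F_t$ meeting any given side of a cell have mass at most
$$B_t=2\kappa(2r/t)^{1/4}.\tag{13}$$

All the points marked on a side have the same orientation. Since a chord separates the square, its consecutive crossings along an interior side would have opposite orientations. Its two ends also have opposite orientations, one incoming and one outgoing. Hence a chord meets a given side at most once, and if it does, its cap contains one of the two endpoints of the side.

The caps that contain a given endpoint are nested. Consider those coming from $\mathcal F_t$, if there are any, and let $\Gamma_0$ be the chord with the smallest cap. Each of these chords contributes at least $\varepsilon(t/2r)^{1/4}$ to the value of $P$ on $\Gamma_0$. That value is less than $\kappa$, because $\Theta>0$ on $\Gamma_0$. Adding the bounds for the two endpoints proves (13).

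Every chord of $\mathcal F_t$ meets the boundary of $Q^\square_{\lfloor t\rfloor}$, which consists of at most $12t$ sides. So $\mathcal F_t$ has total mass at most $12tB_t$. Its contribution to (c) is at most
$$\sqrt{24t}\,B_t\le M\kappa\,r^{1/4}t^{1/4}.$$
Summing over $t=r2^{-j}$ gives $M\kappa\sqrt r$, which completes the proof of (c). ∎

## References

[1] A. Chambolle, *An algorithm for total variation minimization and applications*, J. Math. Imaging Vision, 20 (2004), pp. 89–97.

[2] A. Chambolle, *Total variation minimization and a class of binary MRF models*, in Energy Minimization Methods in Computer Vision and Pattern Recognition, Lecture Notes in Comput. Sci. 3757, Springer, Berlin, 2005, pp. 136–152.

[3] S. Chatterjee and D. Ghoshal, *Pointwise minmax representations for total variation denoising on graphs*, preprint, arXiv:2611.25287, 2026.

[4] P. L. Combettes and V. R. Wajs, *Signal recovery by proximal forward-backward splitting*, Multiscale Model. Simul., 4 (2005), pp. 1168–1200.

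[5] J. B. Dennis, *Mathematical Programming and Electrical Networks*, Technology Press of MIT and Wiley, 1959.

[6] L. R. Ford, Jr., and D. R. Fulkerson, *Flows in Networks*, Princeton University Press, Princeton, NJ, 1962.

[7] M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, Princeton, NJ, 1983.

[8] B. Hajek, *Balanced loads in infinite networks*, Ann. Appl. Probab., 6 (1996), pp. 48–75.

[9] C. Louchet and L. Moisan, *Total variation as a local filter*, SIAM J. Imaging Sci., 4 (2011), pp. 651–694.

[10] L. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60 (1992), pp. 259–268.

[11] R. J. Tibshirani and J. Taylor, *The solution path of the generalized lasso*, Ann. Statist., 39 (2011), pp. 1335–1371.

[12] T. Zhang, *Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising*, preprint, arXiv:2611.40270, 2026.
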